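# HOW MANY SIMULTANEOUS ERROR BARS CAN A WILD BOOTSTRAP SUPPORT?

Claude

*Autonomous unpublished manuscript*

Wild bootstrap error bars of equal pointwise level are studied for kernel regression, when they are spread over $M\to\infty$ neighborhoods of about $N$ observations each and $\log M=o(N)$. The errors are bounded, the kernel is smooth with compact support and the bias is assumed negligible after correction. For bars obtained by test inversion, the multiplier and error distributions determine an explicit index $r\in\{3,4,\ldots,\infty\}$. Coverage is asymptotically correct if $\log M=o(N^{1-2/r})$. For finite $r$ this condition is also necessary when the $r$th error moment is continuous and has no zero. Only the reflected exponential multiplier has $r=\infty$ for all errors, and those with $r=\infty$ for all symmetric errors are characterized by a distributional equation. With skewed errors, the original bars of Härdle and Marron fail when $\log M$ reaches the order $N^{1/3}$.

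*AMS subject classifications.* Primary 62G09; secondary 62G15, 60F10.
*Key words and phrases.* Wild bootstrap, Bayesian bootstrap, error bars, kernel smoothing, moderate deviations.

## 1. Motivation.

Simultaneous error bars indicate which features of a regression smooth can be trusted. Härdle and Marron (1991) construct them by multiplying each residual by an independent copy of a two-point variable $w$ with $Ew=0$ and $Ew^2=Ew^3=1$. Every bar is a pair of bootstrap quantiles, and the common pointwise level is lowered until a proportion $1-\alpha$ of the bootstrap curves passes through all the bars. Their theory keeps the number $M$ of bandwidth-sized neighborhoods fixed. In separate remarks they ask whether $M$ may grow and whether another distribution for $w$ would do better.

The two questions belong together. As $M$ grows, the bars reach further into the tails of the bootstrap distribution, and these tails depend on all the moments of $w$. So we ask how many neighborhoods a given multiplier distribution can support, and whether some distribution has no limit of its own.

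The answer is contained in the power series

$$\frac1{Ee^{-u(1-w)}}=1+u+\sum_{j\ge3}c_ju^j.\tag{1.1}$$

Let $r$ be the first $j\ge 3$ for which neither $c_j$ nor the $j$th moment of the errors vanishes, and let $N=nh^d$ be the local sample size. Suppose that the errors are bounded, the bias is negligible and $\log M=o(N)$. Under the regularity conditions of Section 2, bars whose residuals are centered at the value being tested have the threshold $\log M\asymp N^{1-2/r}$. This is true for any set of locations, from a sparse grid to a continuous band.

Two characterizations follow. The threshold is absent for all errors exactly when $\xi=1-w$ is standard exponential. It is absent for all symmetric errors exactly when $|\xi-\xi'|$ is distributed as $|\xi|$, where $\xi'$ is an independent copy. In particular, exponential weights give asymptotically exact bands under the above conditions as soon as $nh^d/\log n\to\infty$. The original bars need $nh^d/(\log n)^3\to\infty$ when the errors are skewed. For them, the third moment which removes the leading effect of skewness is $Ew^3=-2$.

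The wild bootstrap goes back to Wu (1986), Liu (1988) and Härdle and Mammen (1993), and intervals of equal level to Beran (1988). Bootstrap bands were justified by Neumann and Polzehl (1998) and Chernozhukov, Chetverikov and Kato (2014); see Imai (2026) for recent conditions. The results for kernel bands known to us require at least $nh^d/(\log n)^3\to\infty$. Deng and Zhang (2020) and Koike (2026) find advantages in $Ew^3=1$ for unstudentized maxima. Bars of equal level behave differently, because each bar is scaled by its own residuals.

The closest work is that of Fan, Hall and Yao (2007) on many $t$ tests. They obtain the exponent $1/3$ for normal calibration, with a hyperbolic cosine at the threshold as in (2.5) below, and the exponent $1/2$ for the bootstrap-$t$. Das (2026) reaches $1/2$ for Gaussian approximation of self-normalized vectors with vanishing third moments and well-conditioned correlations. Su (2026) shows that, for bounded vectors with unrestricted dependence, no intervals of asymptotically Gaussian width can pass $1/2$. The larger exponents found here use the local dependence of kernel estimates.

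Exponential weights are those of Rubin's (1981) Bayesian bootstrap, and the choice among weights is treated by Barbe and Bertail (1995). The Chernoff exponent for exponential weights is Owen's (1988) empirical log likelihood ratio. These weights also appear in Gaffke's test for one nonnegative mean, recently proved valid by Vlassis and Thomas; see Ming et al. (2026).

Section 2 defines the bars and states the theorems. Section 3 compares particular multipliers. Proofs are in Section 4.

## 2. Bootstrap error bars.

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y)\in\mathbb R^{d+1}$. Write $m(x)=E(Y|X=x)$, $\varepsilon_i=Y_i-m(X_i)$, $\mu_j(x)=E(\varepsilon^j|X=x)$ and $\sigma^2=\mu_2$. The kernel estimator is

$$\hat m_h(x)=\sum_iW_i(x)Y_i,\qquad W_i(x)=\frac{K((x-X_i)/h)}{\sum_jK((x-X_j)/h)}.$$

Let $\tilde m$ be a pilot estimate. It may be an oversmoothed estimate $\hat m_g$, or zero if no bias correction is wanted. Let $w_1,\ldots,w_n$ be independent copies of $w$, independent of the data, and put $\xi_i=1-w_i$. Probability given the data is denoted by $P^*$.

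The original method smooths the observations $\tilde m(X_i)+w_i\hat\varepsilon_i$, where $\hat\varepsilon_i=Y_i-\hat m_h(X_i)$, to obtain $\hat m_h^*$. Since $\hat m_h^*-\tilde m$ imitates $\hat m_h-m$, the *original bars* are quantiles of

$$m^*(x)=\hat m_h(x)-\{\hat m_h^*(x)-\tilde m(x)\}.\tag{2.1}$$

The residuals can instead be computed under the hypothesis being tested, as in Davidson and Flachaire (2008). To test $m(x)=\theta$, shift the pilot so that it passes through $(x,\theta)$, and call the resulting residuals $R_i$. Then compare $\sum W_iR_i$ with the distribution of $\sum W_iw_iR_i$. Solving for $\theta$ leads to the *restricted bars*, which are quantiles of

$$m^*(x)=\tilde m(x)+\frac{\sum_iW_i(x)\xi_i\{Y_i-\tilde m(X_i)\}}{\sum_iW_i(x)\xi_i}.\tag{2.2}$$

The ratio is taken to be zero if its denominator is not positive. For $\tilde m=0$ and exponential $\xi_i$, this is the Bayesian bootstrap of $\hat m_h$.

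In both cases the bar $I_x(\beta)$ runs from the smallest $\theta$ with $P^*\{m^*(x)\le\theta\}\ge\beta/2$ to the largest $\theta$ with $P^*\{m^*(x)\ge\theta\}\ge\beta/2$. Bars are drawn at all points of a nonrandom set $T_n\subset D=[0,1]^d$. For fixed $\alpha\in(0,1)$, the direct method uses the level

$$\hat\beta=\sup\big\{\beta:P^*\{m^*(x)\in I_x(\beta)\text{ for all }x\in T_n\}\ge1-\alpha\big\}.\tag{2.3}$$

Its coverage is

$$C_n=P\{m(x)\in I_x(\hat\beta)\text{ for all }x\in T_n\}.$$

Outer probabilities are understood where needed. Partition $\mathbb R^d$ into cubes of side $2h$. Their nonempty intersections with $T_n$ are called groups, and $M$ is the number of groups. The assumptions are as follows.

**ASSUMPTION 1.** The errors are bounded. On an open set $D_0\supset D$, the function $m$ is Lipschitz, and $\sigma^2$ and the density $f$ of $X$ are continuous and positive.

**ASSUMPTION 2.** $K$ is a probability density which vanishes outside the unit ball and has a Lipschitz gradient.

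**ASSUMPTION 3.** $Ew=0$, $Ew^2=1$ and $Ee^{uw}<\infty$ for $u$ near zero.

**ASSUMPTION 4.** The bandwidth $h\to0$ is nonrandom, $M\to\infty$ and $\log M=o(N)$, where $N=nh^d$.

**ASSUMPTION 5.** The pilot error $e=m-\tilde m$ satisfies

$$\sup_{x\in T_n}\Big|\sum_iW_i(x)e(X_i)-e(x)\Big|=o_p\big((N\log M)^{-1/2}\big),$$

$$\sup_{x\in T_n,\ |y-x|\le5h}|e(y)-e(x)|=o_p(1/\log M).$$

The first quantity in Assumption 5 is the error of the bootstrap bias estimate, so the bias problem is set aside here. The assumption holds with $\tilde m=0$ whenever $h^2N\log M\to0$. For $T_n=D$, the last part of Assumption 4 is equivalent to $nh^d/\log n\to\infty$, the usual condition for uniform consistency.

Write $L(u)=Ee^{-u\xi}$. The moments in Assumption 3 give $1/L$ the form (1.1), with

$$c_3=-\frac{2+Ew^3}6,\qquad c_4=\frac{1-4Ew^3-Ew^4}{24}.$$

The *index* $r$ is the least $j\ge3$ such that $c_j\mu_j$ is not identically zero on $D_0$. If there is no such $j$, put $r=\infty$ and $\omega_n=0$. Otherwise put

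$$\omega_n=\frac{(2\log M)^{r/2}}{N^{r/2-1}},\qquad \chi_r(x)=\frac{\mu_r(x)\int K^r}{\sigma^r(x)f(x)^{r/2-1}(\int K^2)^{r/2}}.\tag{2.4}$$

Thus $\omega_n\to0$ means $\log M=o(N^{1-2/r})$.

**THEOREM 1.** *Under Assumptions 1–5, the restricted bars have the following properties.*

(a) *If $\omega_n\to0$, and in particular if $r=\infty$, then $C_n\to1-\alpha$.*

(b) *Let $r<\infty$, let $\mu_r$ be continuous and let $\omega_n\to\omega\in(0,\infty)$. If $T_n=D$, or if $\chi_r$ is constant on $D$, then $C_n\to(1-\alpha)^A$, where*

$$A=\begin{cases}\int_D\cosh\{c_r\omega\chi_r(x)\}\,dx,&r\text{ odd},\\[2pt] \int_D\exp\{c_r\omega\chi_r(x)\}\,dx,&r\text{ even}.\end{cases}\tag{2.5}$$

(c) *Let $r<\infty$ and let $\mu_r$ be continuous with no zero in $D$. Then, for any $T_n$, $C_n\to1-\alpha$ only if $\omega_n\to0$. If $\omega_n\to\infty$, then $C_n\to1$ when $r$ is even and $c_r<0$, and $C_n\to0$ otherwise.*

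The reason for the reciprocal in (1.1) is as follows. A small bootstrap tail probability is governed by its Chernoff bound, which has the form $\prod L(v_i\varepsilon_i)$. If each factor $1/L(v_i\varepsilon_i)$ has mean one, the reciprocal of this bound is a likelihood ratio, and its tail has the size which the bootstrap expects. Otherwise the frequency of misses is multiplied by $\prod E\{1/L(v_i\varepsilon_i)\}$.

**THEOREM 2.** *Under Assumptions 1–5, put $r=3$ in (2.4) and (2.5), whatever the index. Then (a) and (b) of Theorem 1 hold for the original bars, and so does (c) if $Ew^3\ne-2$.*

The proof also shows that all these bars have half-length $\{1+o_p(1)\}\sqrt{2\log M}$ times the conditional standard deviation of $\hat m_h(x)$. A better multiplier therefore costs nothing in length, to first order. The next result identifies the multipliers which have no threshold.

**THEOREM 3.** *Let $w$ satisfy Assumption 3, and consider the restricted bars.*

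(a) *$C_n\to1-\alpha$ in every setting satisfying Assumptions 1–5 if and only if $\xi=1-w$ is standard exponential.*

(b) *$C_n\to1-\alpha$ in every such setting with conditionally symmetric errors if and only if*

$$|\xi-\xi'|\overset d=|\xi|,\tag{2.6}$$

*where $\xi'$ is an independent copy of $\xi$.*

The neighborhood method of Härdle and Marron applies (2.3) separately in each group, with $\alpha/M$ in place of $\alpha$. Their question about letting $M$ grow has the following answer.

**THEOREM 4.** *Under Assumptions 1–5, apply the neighborhood method to either kind of bars, with $\omega_n$ as in the corresponding theorem. If $\omega_n\to0$, the lower limit of the simultaneous coverage is at least $1-\alpha$. In the cases where part (c) gives $C_n\to0$, the coverage of the neighborhood method also tends to zero.*

These results concern the exact bootstrap distribution. They do not treat Monte Carlo error, unbounded errors or the case $\log M\asymp N$.

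## 3. Examples and comparison.

Table 1 applies Theorem 1 to five multipliers. Here "skewed" means that $\mu_3$ has no zero, and the error moments are taken to be continuous. An example is binary regression with $0<m<1/2$.

TABLE 1. *Order of $\log M$ at which the restricted bars lose their nominal coverage*

| Multiplier | $c_3$ | $c_4$ | Skewed errors | Symmetric errors |
|---|---|---|---|---|
| Two-point, $Ew^3=1$ | $-1/2$ | $-5/24$ | $N^{1/3}$ | $N^{1/2}$ |
| Normal | $-1/3$ | $-1/12$ | $N^{1/3}$ | $N^{1/2}$ |
| Random sign | $-1/3$ | $0$ | $N^{1/3}$ | none below $N$ |
| Two-point, $Ew^3=-2$ | $0$ | $1/6$ | $N^{1/2}$ | $N^{1/2}$ |
| One minus exponential | $0$ | $0$ | none below $N$ | none below $N$ |

The coefficients in the normal row are those known from moderate deviations of self-normalized sums [Sang and Ge (2017)]. Table 2 evaluates the limit in Theorem 2 for constant $\chi_3$. Its entries are computed from (2.5) and are not simulated.

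TABLE 2. *Limiting coverage of the original 80% bars*

| $\omega\chi_3$ | 1 | 2 | 3 | 4 | 6 |
|---|---|---|---|---|---|
| $Ew^3=1$ | 0.78 | 0.71 | 0.59 | 0.43 | 0.11 |
| $Ew^3=0$ | 0.79 | 0.76 | 0.71 | 0.64 | 0.43 |
| $Ew^3=-2$ | 0.80 | 0.80 | 0.80 | 0.80 | 0.80 |

At this threshold, matching the third moment is worse than ignoring it. Display (2.6) of Härdle and Marron (1991) can also be read as adding the bootstrap deviations instead of subtracting them as in (2.1). For $\tilde m=0$ this replaces $w$ by $-w$, which gives $c_3=-1/6$ and the same threshold.

When $N$ grows like a power of $n$, every multiplier has $\omega_n\to0$. The thresholds thus describe small local samples. Such samples are common: $M=20$ and $N=50$ already give $\omega_n\approx2.1$ for $r=3$.

Härdle and Marron also reran their simulations with the true curve as pilot and the true errors as residuals, and found slight overcoverage. The proof below shows that Theorem 1 holds for this version of (2.1). For symmetric errors, $c_4=-5/24$ then gives overcoverage at the threshold. Their errors and kernel were normal, so this is only an agreement in direction.

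Equation (2.6) was studied for nonnegative variables by Puri and Rubin (1970). It explains why random signs and exponential weights share the last column of Table 1. For $0<a\le1$, let $\xi=2a(B+G)$. Here $B$ is Bernoulli$(1/2)$, and $G$ is an independent geometric variable on $\{0,1,\ldots\}$ with ratio $(1-a)/(1+a)$. Then

$$1/L(u)=1+a^{-1}\tanh(au),$$

so all even $c_j$ vanish. This family of solutions runs from random signs at $a=1$ to the exponential as $a\to0$.

Finally, suppose that $\xi$ may take only $k\ge2$ values. The coefficients $c_3,\ldots,c_j$ vanish exactly when $\xi$ has the moments of the exponential through order $j$. This is impossible for $j=2k$, since the square of a polynomial of degree $k$ can vanish on the support of $\xi$. For $j=2k-1$ it is achieved only by the Gauss–Laguerre quadrature rule, whose threshold is $N^{1-1/k}$. For $k=2$ this gives the fourth row of Table 1: $w=\sqrt2-1$ with probability $(2+\sqrt2)/4$, and $w=-\sqrt2-1$ otherwise.

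## 4. Proofs.

A miss by the true curve and a miss by a bootstrap curve will both be expressed as the crossing of a level by a field of log likelihood ratios. Lemma 3 evaluates the probability of such a crossing. Its change of measure follows the approach of Siegmund and Yakir (2000), and its treatment of clusters goes back to Pickands (1969). We use two published bounds.

(B) [Bentkus (2005).] Let $S=\sum S_i$ be a sum of independent centered vectors in $\mathbb R^k$, with $\operatorname{Cov}S$ the identity. On convex sets, the law of $S$ differs from the standard normal law by at most $C_k\sum E|S_i|^3$.

(P) [Arratia, Goldstein and Gordon (1989), Theorem 1.] Suppose that each of finitely many indicators $I_a$ is independent of the family of those outside a set $B_a\ni a$. Then

$$\Big|P\Big(\sum I_a=0\Big)-e^{-\sum EI_a}\Big|\le\sum_a\sum_{b\in B_a}EI_aEI_b+\sum_a\sum_{b\in B_a\setminus\{a\}}EI_aI_b.$$

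Below, $c$ and $C$ are positive constants, and all estimates are uniform over locations. Rescale by putting $t=x/h$, $t_i=X_i/h$, $T=T_n/h$ and $k_i(t)=K(t-t_i)$. Let $T^b$ be the set of points within distance $b$ of $T$. The letter $z$ denotes a nonrandom number with $z^2\sim2\log M$, and

$$p=1-\Phi(z)\sim\frac{e^{-z^2/2}}{z\sqrt{2\pi}},\qquad\delta=\frac z{\sqrt N}\to0.$$

Since $M\le Ch^{-d}$, we also have $hz^2\to0$.

**LEMMA 1.** *Let $F$ be a sum of at most $CN$ independent centered Lipschitz random functions $F_i$ on the ball $|u|\le R$. Suppose that $|F_i(0)|/R+|\nabla F_i|\le B_i/\sqrt N$, where $Ee^{cB_i}\le C$. Then*

$$P(\sup|F|>Ry)\le C\exp\{-c\min(y^2,y\sqrt N)\},\qquad y>0.$$

*If $B_i\le C$, the minimum can be replaced by $y^2$.*

PROOF. Morrey's inequality bounds $\sup|F-F(0)|$ by $CR$ times the $L^{d+1}$ average of $|\nabla F|$ over the ball. By the inequalities of Minkowski and Bernstein, the $L^q$ norm of $\sup|F|$ is therefore at most $CR(\sqrt q+q/\sqrt N)$ for $q\ge d+1$. For bounded $B_i$, Hoeffding's inequality removes the second term. Apply Markov's inequality and optimize over $q$. □

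**LEMMA 2.** *Fix $b$. Uniformly over $t\in T^b$ and functions $F$ with Lipschitz constant at most $b$ which vanish for $|u|\ge b$,*

$$\frac1N\sum_iF(t-t_i)\varepsilon_i^j=f(ht)\mu_j(ht)\int F+o_p(1),\qquad j=0,1,2.\tag{4.1}$$

*With probability tending to one, every unit ball centered in $T^b$ contains at most $CN$ of the $t_i$, and $\bar\varepsilon=\sum k_i\varepsilon_i/\sum k_i$ satisfies $|\bar\varepsilon|+|\nabla\bar\varepsilon|\le C\delta$ on $T^b$.*

PROOF. The means converge by continuity. For fixed $F$ and $t$, a deviation of fixed size from the mean has probability at most $2e^{-cN}$, by Bernstein's inequality. The same holds for the counts divided by $N$. The set $T^b$ is covered by $O(M)$ unit cubes. As $t$ ranges over one cube, the functions $F(t-\cdot)$ form a totally bounded class in the supremum norm, with covering numbers which do not depend on the cube. A union bound over finite nets proves (4.1), because $\log M=o(N)$.

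For the last assertion, condition on the design and apply Lemma 1, with $y=Cz$, to $N^{-1/2}\sum k_i\varepsilon_i$ and its partial derivatives around each cube. □

Take $b$ large. There are events $\mathcal G_n$, of probability tending to one, on which the bounds of Lemma 2 and Assumption 5 hold with nonrandom rates. Bootstrap probabilities are computed for samples in $\mathcal G_n$. Other probabilities are conditional on a design satisfying the count bound and (4.1) for $j=0$. Define

$$a_i(t)=\frac{k_i(t)}{\{\sum_jk_j(t)^2\sigma^2(X_j)\}^{1/2}}.$$

The denominator has order $\sqrt N$, and its gradient is $o(\sqrt N)$ because $\int K\nabla K=0$. Hence $\sum a_i\asymp\sqrt N$, while $a_i$, $\nabla a_i$ and the local Lipschitz constant of $\nabla a_i$ are $O(N^{-1/2})$.

We consider fields

$$U_\tau=\sum_i\phi_i(v_i(\tau)),\qquad\tau=(t,\pm),\quad t\in T^4,$$

which satisfy three conditions.

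(i) The $\phi_i$ are independent random $C^2$ functions on $[-c,c]$, with $\phi_i(0)=0$, $Ee^{\phi_i(v)}=1$, $|\phi_i''|\le C$ and $Ee^{c|\phi_i'(0)|}\le C$. Put $s_i^2=E\phi_i'(0)^2$.

(ii) The $v_i$ are nonrandom, are $C^1$ in $t$ and vanish for $|t-t_i|\ge1$. Moreover

$$v_i=\pm zb_ia_i+o(\delta),\qquad\nabla v_i=\pm zb_i\nabla a_i+o(\delta),$$

where $|b_i|\le C$ and (4.1) for $j=2$ holds with $b_i^2s_i^2$ in place of $\varepsilon_i^2$.

(iii) $\sum H_i(v_i(\tau))=z^2/2$, where $H_i(v)=E\{e^{\phi_i(v)}\phi_i(v)\}$.

Condition (iii) can be arranged by rescaling. Suppose that the functions $zy_i(\tau)$ satisfy (ii). Then $\sum s_i^2y_i^2\to1$ and $\sum s_i^2y_i\nabla y_i\to0$. Also $H_i'(v)=s_i^2v+O(v^2)$. For $0<\lambda\le3z$, the sum $\sum H_i(\lambda y_i)$ therefore has $\lambda$-derivative $\lambda\{1+o(1)\}$ and $t$-gradient $o(z^2)$. By the implicit function theorem,

$$v_i=\lambda_\tau y_i\ \text{ satisfies (ii) and (iii) for some }\lambda_\tau\sim z\text{ with }\nabla\lambda_\tau=o(z).\tag{4.2}$$

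The matrix $\Lambda=\int\nabla K\nabla K^T/\int K^2$ is positive definite. Let $\Gamma$ be the $N(0,\Lambda^{-1})$ density. For a nonempty set $T'\subset T$ and a positive function $F$, put

$$\Pi(F)=\int\sup_{t\in T'}F(t)\Gamma(y-zt)\,dy,\qquad\Theta=p\,\Pi(1).$$

**LEMMA 3.** *Under (i)–(iii), $P(U_\tau>z^2/2)\sim P(U_\tau\ge z^2/2)\sim p$. If $\Theta$ and the nonrandom numbers $\gamma_\tau=\gamma_\pm(t)$ are bounded, then*

$$P\{U_\tau>z^2/2+\gamma_\tau\text{ for some }\tau\in T'\times\{\pm\}\}=1-\exp\Big\{-p\sum_\pm\Pi(e^{-\gamma_\pm})\Big\}+o(\Theta),$$

*uniformly in $T'$. The same holds with only one sign on both sides.*

PROOF. A *cell* is a nonempty intersection of $T'$ with a cube of the lattice of side $1/z$, together with a sign. The number of cells is of the exact order $\Pi(1)$. Choose a point in each cell, called its anchor, and order the cells. Call the event $U_\tau>z^2/2+\gamma_\tau$ a crossing at $\tau$. A cell *leads* if it contains a crossing and no earlier cell with anchor within distance 3 of its own contains one. There is a crossing exactly when some cell leads.

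*Step 1: change of measure.* Fix a cell with anchor $\tau=(t,\pm)$, and let $dQ=e^{U_\tau}dP$. Under $Q$ the $\phi_i$ remain independent, and the $\phi_i'(0)$ have bounded exponential moments. Put

$$Z=U_\tau-z^2/2,\qquad V(u)=U_{(t+u/z,\pm)}-U_\tau,\qquad G=\nabla V(0).$$

For integers $k$, write $Q_k(E)=zQ(E,\ k\le Z<k+1)$. For any event $E$,

$$P(E)=e^{-z^2/2}E_Q(e^{-Z};E)\le Cp\sum_ke^{-k}Q_k(E).\tag{4.3}$$

The vector $(Z/z,G)$ has $Q$-mean zero, by (iii) and the identity $Ee^{\phi_i}\phi_i'=0$. By (ii), its covariance tends to $\operatorname{diag}(1,\Lambda)$. The third absolute moments of its centered summands add up to $O(N^{-1/2})$, which is $o(1/z)$. Hence (B) gives

$$zQ\{(Z,G)\in\mathcal C\}=(2\pi)^{-1/2}\{\mathrm{Leb}\otimes N(0,\Lambda)\}(\mathcal C)+o(1),\tag{4.4}$$

uniformly over convex sets $\mathcal C$ whose first coordinate lies in a fixed bounded interval.

Split the indices into two sets, each carrying at least a third of the variance of $Z$. By (B), either part of $Z$ falls in any given unit interval with probability at most $C/z$. Thus $Q_k$ has mass at most $C$. Now split a sum $F$ as in Lemma 1 in the same way. If $\sup|F|>Ry$, one of its parts has supremum above $Ry/2$, and that part is independent of the other part of $Z$. It follows that *the bounds of Lemma 1 hold under every $Q_k$, uniformly in $k$*, for sums centered under $Q$.

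*Step 2: localization.* Let $|v|,|v'|\le C\delta$ and $\Delta=\phi_i(v')-\phi_i(v)$. Under the law tilted by $e^{\phi_i(v)}$ we have $Ee^\Delta=1$, so

$$-E\Delta=E(e^\Delta-1-\Delta)=\tfrac12\{s_i^2+O(\delta)\}(v'-v)^2.$$

Put $\rho(s)=\int K(y)K(y+s)\,dy/\int K^2$. Sum over $i$ and use (ii), applying (4.1) to the squared difference quotients of $K$. This gives

$$E_QV(u)=-z^2\{1-\rho(u/z)\}+o(|u|^2)\le-c|u|^2,\qquad|u|\le4z.\tag{4.5}$$

For bounded $u$, the mean tends to $-u^T\Lambda u/2$. At points $\tau'$ of the opposite sign within distance 4, the same calculation and $\rho\ge0$ give $E_Q(U_{\tau'}-U_\tau)\le-z^2/2$.

Let $\bar V_R=\sup_{|u|\le R}|V-E_QV|$. Lemma 1 applies to it, with $B_i=C(1+|\phi_i'(0)|)$. The event $\mathcal A$ that the cell contains a crossing implies $Z+\bar V_{\sqrt d}\ge-C$. Hence

$$Q_k(\mathcal A)\le C\min(1,e^{2k}),\qquad P(\mathcal A)\le Cp.\tag{4.6}$$

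For subsets of $\mathcal A$, the sum in (4.3) is therefore dominated. It suffices to treat each fixed $k$.

A crossing of the same sign with $R<|u|\le2R$ requires a centered fluctuation of at least $cR^2-k-C$. Lemma 1 and summation over dyadic shells show that crossings with $R<|u|\le4z$ have $Q_k$-measure at most $Ce^{-cR}$, for large $R$. A crossing of the opposite sign within distance 4 requires a fluctuation of order $z^2$. By Lemma 1 with radius $4z$, it has $Q_k$-measure $o(1)$.

For fixed $R$, the gradients $\nabla v_i$ vary by $o(\delta)$ over $|u|\le R$. The summands of $V(u)-E_QV(u)-u^TG$ thus have gradients $o(1)B_i/\sqrt N$. By Lemma 1 and (4.5), for every $\eta>0$,

$$Q_k\Big\{\sup_{|u|\le R}\big|V(u)-u^TG+\tfrac12u^T\Lambda u\big|>\eta\Big\}\to0.\tag{4.7}$$

*Step 3: the probability of leading.* Let $m_1(G)$ be the supremum of

$$u^TG-\tfrac12u^T\Lambda u-\gamma_\pm(t+u/z)$$

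over the points of the cell. Let $m_2(G)$ be its supremum over the points of earlier cells of the same sign with $|u|\le R$, or $-\infty$ if there are none. Outside the exceptional events of Step 2, the event of leading lies between

$$\{Z+m_1>\eta,\ Z+m_2\le-\eta\}\quad\text{and}\quad\{Z+m_1>-\eta,\ Z+m_2\le\eta\}.$$

Since $m_1$ and $m_2$ are convex, each of these is a difference of two nested convex sets. Apply (4.3) and (4.4), writing $e^{-Z}$ as an integral of indicators of half-lines, and let $\eta\to0$. The probability of leading, divided by $p$, is then

$$E\int e^{-y}\,1\{-m_1<y\le-m_2\}\,dy=E(e^{m_1}-e^{m_2})_+,\qquad G\sim N(0,\Lambda),$$

up to an error which vanishes as $n\to\infty$ and then $R\to\infty$. The same calculation for a single point proves the first assertion of the lemma.

Write $G=\Lambda y$, so that $y$ has density $\Gamma$ and $\exp(u^TG-u^T\Lambda u/2)=\Gamma(y-u)/\Gamma(y)$. Removing the restriction $|u|\le R$ from $m_2$ changes the last expectation by at most

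$$C\int\min\Big\{\sup_{|u|\le\sqrt d}\Gamma(y-u),\ \sup_{|u|>R}\Gamma(y-u)\Big\}dy,$$

which tends to zero as $R\to\infty$. Thus the cell leads with probability

$$p\int\Big\{\sup_{s\in\text{cell}}e^{-\gamma_\pm(s)}\Gamma(y-zs)-\sup_{s\text{ earlier}}e^{-\gamma_\pm(s)}\Gamma(y-zs)\Big\}_+dy+o(p).$$

The second supremum is over all earlier cells of the same sign, and is zero if there are none. These integrals telescope. The expected number of leading cells is therefore $p\sum_\pm\Pi(e^{-\gamma_\pm})+o(\Theta)$.

*Step 4: Poisson approximation.* Apply (P) to the indicators of leading, taking as neighbors the cells with anchors within distance 10. Each cell has $O(z^d)$ neighbors. Two cells with anchors within distance 3 cannot both lead. Crossings in cells further apart are independent, so by (4.6) both lead with probability at most $Cp^2$. The error in (P) is $O(\Theta z^dp)=o(\Theta)$. □

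**LEMMA 4.** *Let $(T',\alpha')$ be either $(T,\alpha)$, or a rescaled group together with $\alpha/M$. Let $\hat\beta$ be the corresponding level (2.3). For fixed $\nu>0$ and large $n$, there is a $z$ with $z^2\sim2\log M$ and*

$$2p\,\Pi(1)=-\nu\log(1-\alpha').\tag{4.8}$$

*For either kind of bars, there is a nonrandom $\beta\sim2p$ such that, on $\mathcal G_n$ and for large $n$, $\hat\beta\ge\beta$ if $\nu<1$ and $\hat\beta\le\beta$ if $\nu>1$.*

PROOF. For $z\ge1$, the ratio $\Pi(1)/\alpha'$ is continuous in $z$ and lies between $cM$ and $CMz^d$. This gives a solution of (4.8), and $z^2\sim2\log M$ uniformly over groups.

Work under $P^*$. Put $\psi(v)=\log Ee^{vw}$ and $\phi_i(v)=vw_i-\psi(v)$. Then (i) holds with $s_i=1$ and $H_i(v)=v\psi'(v)-\psi(v)$. Given (iii),

$$U_\tau>z^2/2\quad\Longleftrightarrow\quad\sum w_iv_i>\sum v_i\psi'(v_i).\tag{4.9}$$

For the original bars take $y_i=\pm a_i\hat\varepsilon_i$. Since $\hat\varepsilon_i=\varepsilon_i-\bar\varepsilon(t_i)+O(h)$, (4.2) applies with $b_i=\varepsilon_i$. Then (4.9) has the form

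$$\pm\{m^*(ht)-q_\tau\}<0,\tag{4.10}$$

where $q_\tau$ depends only on the data.

For the restricted bars put $Y_i'=Y_i-\tilde m(X_i)=\varepsilon_i+e(X_i)$. For $|\theta-e(ht)|\le1$, let $y_i=\pm a_i(t)(Y_i'-\theta)$. By (4.1), $1/2\le\sum y_i^2\le C$. The equation $\sum H_i(\lambda y_i)=z^2/2$ therefore defines $\lambda(\theta,t)\asymp z$, with first derivatives $O(z)$. Consider

$$\Psi(\theta,t)=\sum_ia_i(t)(Y_i'-\theta)\{1-\psi'(\lambda y_i)\}.$$

The terms containing $\psi'$ contribute $O(z)=o(\sqrt N)$ to $\Psi$ and to its first derivatives. By (4.1) and Assumption 5,

$$\Psi=\{e(ht)-\theta\}\sum a_i+o(\sqrt N),\qquad\partial_\theta\Psi=-\sum a_i+o(\sqrt N).$$

So $\Psi$ has a unique root $\theta_\tau=e(ht)+o(1)$. At this root $\nabla_t\Psi=\sum\varepsilon_i\nabla a_i+o(\sqrt N)=o(\sqrt N)$, whence $\nabla\theta_\tau=o(1)$. With $\theta=\theta_\tau$, (4.2) again applies with $b_i=\varepsilon_i$.

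Since $\Psi=0$, the event (4.9) now reads $\sum\xi_iv_i<0$. This is (4.10) with $q_\tau=\tilde m(ht)+\theta_\tau$, provided that the denominator in (2.2) is positive. By Lemma 1, positivity fails somewhere on $T$ with probability at most $CMe^{-cN}=o(p)$.

In both cases Lemma 3 shows that the band with edges $q_{(t,+)}$ and $q_{(t,-)}$ has pointwise tail probabilities $\{1+o(1)\}p$. The curve $m^*$ leaves this band somewhere on $T'$ with probability

$$1-(1-\alpha')^\nu+o(\alpha').$$

This is below $\alpha'$ for $\nu<1$ and above $\alpha'$ for $\nu>1$. If $\eta_n\to0$ slowly enough, the band contains the bars of level $2(1+\eta_n)p$ and is contained in those of level $2(1-\eta_n)p$. The assertion follows. □

In both constructions, $q_\tau$ lies at distance $\{1+o(1)\}z/\sum a_i$ from the corrected estimate $\tilde m+\sum W_iY_i'$. This holds for every $z$ with $z^2\sim2\log M$, and $1/\sum a_i$ is the conditional standard deviation of $\hat m_h$. Since $\log\hat\beta\sim-\log M$, the statement about lengths after Theorem 2 follows.

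We turn to the true errors. For the original bars, $r=3$ from now on. Put $\zeta(u)=u-\psi(u)=-\log L(u)$ and

$$\kappa_i(v)=\log Ee^{\zeta(v\varepsilon_i)},\qquad\phi_i(v)=\zeta(v\varepsilon_i)-\kappa_i(v).$$

Because the errors are bounded and centered, (1.1) gives, for small $v$,

$$\kappa_i(v)=\log\Big\{1+\sum_{j\ge r}c_j\mu_j(X_i)v^j\Big\}.$$

Condition (i) holds with $\phi_i'(0)=\varepsilon_i$. Use (4.2) with $y_i=\pm a_i$ and $b_i=1$, and let $U_\tau$ now denote the resulting field. Put $\kappa_\tau=\sum\kappa_i(v_i(\tau))$.

If $r=\infty$, then $\kappa_\tau=0$. Otherwise $N\delta^r\sim\omega_n=o(z^2)$, and so $\kappa_\tau=O(\omega_n)$. When $\mu_r$ is continuous, (4.1) gives

$$\kappa_\tau=(\pm1)^rc_r\omega_n\chi_r(ht)+o(\omega_n).\tag{4.11}$$

Say that there is a *miss* at $(t,+)$ if $m(ht)$ lies below $I_{ht}(\beta)$, and at $(t,-)$ if it lies above.

**LEMMA 5.** *Let $\beta\sim2p$ be nonrandom, let $\gamma$ be as in Lemma 3 and fix $\eta>0$.*

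(a) *If $\gamma_\tau\ge-\kappa_\tau+\eta(1+\omega_n)$, then on $\mathcal G_n$, for large $n$, a crossing at $\tau$ implies a miss at $\tau$.*

(b) *Suppose that $\gamma_\tau\le-\kappa_\tau-\eta(1+\omega_n)$ for all $\tau\in T'\times\{\pm\}$. The probability that $\mathcal G_n$ holds and some such $\tau$ has a miss but no crossing is $o(\Theta)$.*

PROOF. Work on $\mathcal G_n$. Put $\bar y_i=\pm a_i(t)\varepsilon_i$, $S=\sum\bar y_i$ and

$$\ell(\lambda)=\sum_i\zeta(\lambda\bar y_i),\qquad\hat\ell=\max_{0\le\lambda\le3z}\ell(\lambda).$$

On this range $\ell''=-1+o(1)$, so $\ell(\lambda)=\lambda S-\{1+o(1)\}\lambda^2/2$. Also $\ell(\lambda_\tau)=U_\tau+\kappa_\tau$.

A miss at $\tau$ means that $P^*[\pm\{m^*(ht)-m(ht)\}\le0]<\beta/2$. Up to $o(p)$, this probability is $P^*(\sum w_iy_i\ge s)$, where

$$s=\pm\sum_ia_i\{\varepsilon_i+e(X_i)-e(ht)\}=S+o(1/z)$$

by Assumption 5. Here $y_i=\pm a_i\{\varepsilon_i+e(X_i)-e(ht)\}$ for the restricted bars, and $y_i=\pm a_i\hat\varepsilon_i$ for the original bars. For any $s\in[z/2,2z]$, Cramér's argument gives

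$$P^*\Big(\sum w_iy_i\ge s\Big)\sim\frac{e^{-I}}{s\sqrt{2\pi}},\qquad I=\max_{0\le\lambda\le3z}\Big\{\lambda s-\sum\psi(\lambda y_i)\Big\}\sim\frac{s^2}2.\tag{4.12}$$

Indeed, tilt by the maximizing $\lambda\sim s$. The probability becomes $e^{-I}E(e^{-Z};Z\ge0)$, where $Z=\lambda(\sum w_iy_i-s)$ is centered with standard deviation asymptotic to $s$. The normal approximation (B) has error $O(N^{-1/2})=o(1/s)$, which proves (4.12).

We next compare $I$ with $\hat\ell$. For the restricted bars, Assumption 5 gives

$$\sum|\psi(\lambda\bar y_i)-\psi(\lambda y_i)|\le CN\delta^2\,o(1/\log M)=o(1).$$

For the original bars, Taylor expansion gives

$$\sum\{\psi(\lambda\bar y_i)-\psi(\lambda y_i)\}=\lambda^2\sum a_i^2\varepsilon_i\bar\varepsilon(t_i)+O(z^2\delta^2+z^2h).$$

The sum on the right is $o(\delta)$, by (4.1) with $j=1$ and $F(u)=K(u)^2\bar\varepsilon(t-u)/\delta$. Since $z^2\delta\sim\omega_n$ when $r=3$, we obtain $I=\hat\ell+o(1+\omega_n)$ in both cases.

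Let $\eta_n\to0$ slowly. If $|S/z-1|\le\eta_n$, the probability in (4.12) is

$$p\exp\{z^2/2-\hat\ell+o(1+\omega_n)\}.$$

If $|S/z-1|>\eta_n$, monotonicity in $s$ shows that there is a miss exactly when $S>z$, and this is also exactly when $\hat\ell>z^2/2$. Thus, for some nonrandom $d_n=o(1+\omega_n)$,

$$\hat\ell>z^2/2+d_n\ \Longrightarrow\ \text{miss at }\tau\ \Longrightarrow\ \hat\ell>z^2/2-d_n.\tag{4.13}$$

Part (a) follows, since $\hat\ell\ge U_\tau+\kappa_\tau$.

For (b), put $Z_\tau=U_\tau-z^2/2$, $J_i(v)=\phi_i(v)-v\phi_i'(v)$ and

$$\bar J_\tau=z^{-1}\Big\{\sum_iJ_i(v_i(\tau))-z^2/2\Big\}.$$

Then

$$\lambda_\tau\ell'(\lambda_\tau)=Z_\tau-z\bar J_\tau+O(\omega_n),\qquad\hat\ell\le U_\tau+\kappa_\tau+\ell'(\lambda_\tau)^2.$$

Suppose that $\tau$ has a miss and $Z_\tau\le\gamma_\tau$. By (4.13), $S\ge z\{1-o(1)\}$. Hence $Z_\tau\ge-o(z^2)$, and $(Z_\tau^2+\omega_n^2)/z^2=o(1+|Z_\tau|+\omega_n)$. Combining these facts,

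$$\gamma_\tau-Z_\tau+\eta(1+\omega_n)-d_n\le\ell'(\lambda_\tau)^2\le C\bar J_\tau^2+o(1+|Z_\tau|+\omega_n).$$

For large $n$ this implies

$$\eta\le\gamma_\tau-Z_\tau+\eta\le C\bar J_\tau^2.\tag{4.14}$$

It remains to show that the event $E$, that (4.14) holds somewhere in a given cell, has probability $o(p)$. For this we drop the restriction to $\mathcal G_n$ and use $Q$, $Q_k$ and $Z$ from the proof of Lemma 3.

By (iii), $\bar J_\tau$ has mean zero under the tilt at $\tau$. Within the cell each $v_i$ changes by $O(\delta/z)$, while $J_i=O(\delta^2)$ and $J_i'=O(\delta)$. Therefore $E_Q\bar J_\tau=O(N\delta^3/z^2)=O(\delta)$ throughout the cell. Let $J^*$ be the supremum of $|\bar J_\tau|$ over the cell. The bounded case of Lemma 1, applied to $(\bar J-E_Q\bar J)/\delta$, gives

$$Q_k(J^*>y)\le Ce^{-cy^2/\delta^2}.$$

On $E$ we have $J^{*2}\ge\eta/C$, so $Q_k(E)\to0$ for every $k$. We also have $Z+\bar V_{\sqrt d}+CJ^{*2}\ge-C$, so $Q_k(E)\le C\min(1,e^{2k})$. By (4.3), $P(E)=o(p)$. Summing over cells proves (b). □

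PROOF OF THEOREMS 1 AND 2. By passing to subsequences, assume that $\omega_n\to\omega\in[0,\infty]$. Take $T'=T$, with $z$ and $\beta$ as in Lemma 4.

Suppose first that $\omega<\infty$. Apply Lemmas 3 and 5 with $\gamma=-\kappa\pm\eta(1+\omega_n)$, and let $\eta\to0$. The bars of level $\beta$ then have coverage

$$(1-\alpha)^{\nu A_n}+o(1),\qquad A_n=\frac{\Pi(e^{\kappa_+})+\Pi(e^{\kappa_-})}{2\Pi(1)}.$$

Coverage is monotone in the level. By Lemma 4, $C_n$ lies, up to $o(1)$, between these values for any $\nu<1$ and any $\nu>1$. We may therefore let $\nu\to1$.

If $\omega=0$, then $A_n\to1$, which proves (a). If $T_n=D$ and $F$ is continuous and positive, then $\Pi(F(h\,\cdot))/\Pi(1)\to\int_DF$. Indeed, the integrand is $\{F(hy/z)+o(1)\}\Gamma(0)$ on the cube $(z/h)D$, and its integral outside that cube is $O((z/h)^{d-1})$. With (4.11) this proves (b), the case of constant $\chi_r$ being immediate.

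For (c) with $0<\omega<\infty$ and $r$ odd, subadditivity of $\Pi$ gives

$$\liminf A_n\ge\min_D\cosh(c_r\omega\chi_r)>1.$$

For $r$ even, $\kappa_\tau$ has one sign and is bounded away from zero. In either case $A_n$ stays away from 1, by a margin which does not depend on $\nu$. Hence $C_n$ stays away from $1-\alpha$.

Finally let $\omega=\infty$. If $r$ is even and $c_r<0$, then $\kappa_\tau\to-\infty$ uniformly. Lemmas 3 and 5(b), with $\gamma$ equal to an arbitrarily large constant, give $C_n\to1$. Otherwise $\kappa_\tau\to+\infty$ uniformly for at least one sign. Lemmas 3 and 5(a) for that sign, with $\gamma=-b$, give $\limsup C_n\le(1-\alpha)^{\nu e^b/2}$ for every $b$ and every $\nu<1$. Hence $C_n\to0$. □

If $\tilde m=m$ and the true errors are used in (2.1), the argument for the original bars in Lemma 4 is unchanged, and $y_i=\bar y_i$ in Lemma 5. So Theorem 1 holds for that version too, as stated in Section 3.

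PROOF OF THEOREM 3. All $c_j$ vanish exactly when $L(u)=1/(1+u)$ near zero, that is, when $\xi$ is standard exponential. All even $c_j$ vanish exactly when $1/L(u)+1/L(-u)=2$, or

$$L(u)L(-u)=\tfrac12\{L(u)+L(-u)\}.$$

This says that $\xi-\xi'$ is distributed as $\xi$ times an independent random sign, which is equivalent to (2.6). In the respective settings $r=\infty$, so sufficiency follows from Theorem 1(a).

For necessity take $m=\tilde m=0$, $T_n=D$, a uniform design on a larger cube and errors independent of $X$. In (a) let the errors equal $2$ and $-1$ with probabilities $1/3$ and $2/3$, so that $\mu_j>0$ for all $j\ge2$. In (b) let them be random signs. If the stated condition fails, the index $r$ is finite. Choose $h$ so that $N=(\log n)^{r/(r-2)}$. Then all the assumptions hold and $\omega_n\to2^{r/2}$. By Theorem 1(c), $C_n$ does not tend to $1-\alpha$. □

PROOF OF THEOREM 4. Apply Lemma 4 in each group, with its own $z$. Then $\Theta\asymp1/M$, and the estimates of Lemmas 3–5 are uniform over groups.

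If $\omega_n\to0$, take $\nu>1$ and $\gamma=-2\eta$. The probability that $\mathcal G_n$ holds and a given group has a miss is at most $\{\nu e^{2\eta}+o(1)\}\alpha/M$. Sum over the groups, and let $\nu\to1$ and $\eta\to0$.

In the second case take $\nu=1/2$, and $\gamma=-b$ for a sign on which $\kappa_\tau\to+\infty$. By Lemma 3, each group has a crossing of that sign with probability at least $ce^b/M$ for large $n$, where $c$ does not depend on $b$. On $\mathcal G_n$ such a crossing implies a miss. At least $cM$ groups lie at mutual distances greater than 2, and their crossings are independent. The coverage is therefore at most $\exp(-c^2e^b)+o(1)$, for every $b$. □
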